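\documentclass[journal, 12pt, onecolumn, draftclsnofoot]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,braket,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\init}{\mathrm{init}}

\begin{document}
\title{\Large A Short Proof of the Capacity Bounds for Secure $K$-user Product Computation over a Quantum MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Yao and Jafar bounded the zero-error capacity of secure finite-field product computation by $K\geq 2$ entangled users with unitary encoders, and showed that for fixed $K$ it tends to $2/K$ computations/qudit as the field grows. A short, self-contained proof of their bounds is given. Its basis is that the cyclic shifts of a zero-sum vector add up to zero. This identity turns one GHZ state into an optimal secure sum protocol over any finite abelian group, with no distinction between even and odd $K$. The converse is a dimension count. Neither direction uses entropy.
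\end{abstract}

\section{Introduction}
In the \emph{private simultaneous quantum messages} (PSQM) model of Kawachi and Nishimura \cite{KN}, $K$ users who share entanglement and randomness each send one quantum message to a server. The server must obtain a prescribed function of their inputs and no further information. Christensen and Popovski \cite{CP} studied the product of two elements of a prime field in this setting. Lu, Yao and Jafar \cite{LYJ} considered $K\geq 2$ users and any finite field $\mathbb{F}_d$, with zero error, unitary encoders and batch processing. Their main result \cite[Theorem 2]{LYJ} is that the capacity $C_p$, in products per transmitted qudit, satisfies
\begin{align}
\frac{2/K}{\log_d(2K-1)+\log_d(d-1)}\leq C_p\leq 2/K.\label{eq:main}
\end{align}
Most of the work lies in the supporting result \cite[Theorem 1]{LYJ} that secure modular summation has capacity $2/K$. We prove both results from first principles.

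{\it Motivation:} The sum protocol of \cite{LYJ} is assembled from copies of the two-user Bell-pair protocol of Song and Hayashi \cite{SH}. For even $K$ the users are paired. For odd $K$, three of them run a separate code on a triangle, and security is checked by a chain of entropy relations. Nishimura's recent binary protocol for odd $K$ \cite[Lemma 3.3]{Nish} checks security directly, but it also uses a triangle and pairs. Can one construction serve all $K$, with security evident from its form (Q1)? The converse in \cite{LYJ} imports the information causality bound \cite{MPP,YJ}. Does linear algebra suffice instead (Q2)?

{\it Contribution:} We answer both questions affirmatively; see Table \ref{tab:compare}. For Q1, the closest earlier construction is the binary GHZ protocol of \cite[Section 4]{KN}, which carries one sum in the phases and another in the basis labels. The labels in the $x^{th}$ term of the GHZ state add up to the desired sum plus $Kx$. This extra term vanishes modulo $2$ for even $K$, while for odd $K$ that protocol pays for a dummy user. Our new step is to let $x$ range over the zero-sum vectors of length $K$, and to let User $k$ rotate its copy of $x$ by $k$ places. The extra term becomes the sum of all rotations of $x$, which is zero for every $K$ and over every abelian group.

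\begin{table}[htbp]
\caption{Ingredients of the two proofs of \eqref{eq:main}}\label{tab:compare}
\centering
\begin{tabular}{l|l|l}
\toprule
Step & Proof in \cite{LYJ} & This proof\\\hline
Sum protocol & $2$-sum protocol; pairs for even $K$; & One encoding map, \eqref{eq:enc}\\
 & triangle code and pairs for odd $K$ & \\\hline
Security of the sum & Mutual information calculation & Inputs are masked before encoding\\\hline
Product & Two phases, two sum protocols & The same encodings, in one sum\\\hline
Converse & Information causality bound (cited) & Dimension count (proved here)\\
\bottomrule
\end{tabular}
\end{table}

The remaining ideas are known. Invertible local precoding is a standard tool for linear computation over a quantum MAC with finite-field alphabets \cite{Nsum,YJ,Hu,MR}, and the rotations are an explicit choice of precoders that needs no field. Zero-sum masking is additive secret sharing, also used in \cite{KN,LYJ}. Our reduction from products to sums merges the two phases of \cite{LYJ}, which combine the AND protocol of Feige, Kilian and Naor \cite{FKN} with the use of the multiplicative group as in \cite{JJ}. For Q2 we apply the dimension count familiar from deterministic dense coding, see e.g.\ \cite{Werner,MOR}.

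{\it Notation:} We write $[K]=\{1,\ldots,K\}$, $\mathbb{Z}_n$ for the integers modulo $n$, and $\mathbb{F}_d^\times$ for the multiplicative group of $\mathbb{F}_d$. For a finite set $H$, the space $\mathbb{C}^H$ has orthonormal basis $\{\ket{x}: x\in H\}$.

\section{Problem Statement}
We use the model and the problem names of \cite{LYJ}. There are $K\geq 2$ users,\footnote{This assumption is also needed for the statements in \cite{LYJ}. A lone user must send $d^L$ orthogonal states, so for $K=1$ both capacities equal $1$.} whose symbols $W_1,\ldots,W_K$ belong to an alphabet $\mathcal{W}$ of size $d\geq 2$. Two functions $F$ are considered.
\begin{itemize}
\item QSK-Sum: $\mathcal{W}$ is an abelian group $G$, and $F=W_1+\cdots+W_K$. The setting of \cite[Theorem 1]{LYJ} is $G=\mathbb{Z}_d$.
\item QSK-Prod: $\mathcal{W}=\mathbb{F}_d$ for a prime power $d$, and $F=W_1W_2\cdots W_K$.
\end{itemize}

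A scheme processes $L$ instances at once. User $k$ holds $w_k\in\mathcal{W}^L$, and $F^{(L)}\in\mathcal{W}^L$ is obtained by applying $F$ entrywise. The users share a random variable $Z$, independent of the data and hidden from the server. They also share a fixed state $\rho_\init$, of which User $k$ holds a subsystem of dimension $\delta_k$. User $k$ applies a unitary $U_k(w_k,Z)$ and transmits its subsystem. The server measures
\begin{align*}
\rho=U\rho_\init U^\dagger,\qquad U=U_1(w_1,Z)\otimes\cdots\otimes U_K(w_K,Z),
\end{align*}
with a POVM whose outcomes lie in $\mathcal{W}^L$. Any classical post-processing is included in the POVM.

The scheme is \emph{correct} if, for all data, the outcome is $F^{(L)}$ with probability one. It is \emph{secure} if the distribution of the random matrix $\rho$ depends on the data only through $F^{(L)}$. Its rate is $L/\log_d(\delta_1\cdots\delta_K)$ computations/qudit. The supremum of the rates of correct and secure schemes is the capacity, denoted $C_s$ for QSK-Sum and $C_p$ for QSK-Prod.

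\section{Results}

\subsection{Pre-requisite: Two classical facts}
The characters of a finite abelian group $H$ are its homomorphisms to the unit circle. Under pointwise multiplication they form a group $\widehat{H}$ isomorphic to $H$. For $H=\mathbb{Z}_{n_1}\times\cdots\times\mathbb{Z}_{n_r}$, one isomorphism sends $b$ to the character $x\mapsto\exp(2\pi i\sum_j b_jx_j/n_j)$.

Bertrand's postulate \cite{Cheb} states that for each integer $K\geq 2$ there is a prime $p$ with $K<p\leq 2K-1$. As in \cite{LYJ}, this is the source of the term $2K-1$ in \eqref{eq:main}.

\subsection{QSK-Sum}

\begin{theorem}\label{thm:sum}
For every $K\geq 2$ and every finite abelian group $G$ with $|G|\geq 2$, QSK-Sum has capacity $C_s=2/K$. It is attained with $L=2(K-1)$ and $\delta_1=\cdots=\delta_K=|G|^{L/2}$.
\end{theorem}
{\it Proof:} We construct the scheme first.

\subsubsection{Achievability}
Let
\begin{align*}
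H=\{x\in G^K: x_1+\cdots+x_K=0\}\cong G^{K-1},
\end{align*}
and let $\sigma$ be the automorphism of $H$ that shifts the coordinates cyclically by one place. Each coordinate of $\sum_{k=1}^K\sigma^kx$ equals $x_1+\cdots+x_K$, so
\begin{align}
\sigma x+\sigma^2x+\cdots+\sigma^Kx=0\qquad\text{for all }x\in H.\label{eq:key}
\end{align}
Since $L=2(K-1)$, we may identify the group $G^L$ with $H\times\widehat{H}$.

The users share the GHZ state $|H|^{-1/2}\sum_{x\in H}\ket{x,\ldots,x}$ in $(\mathbb{C}^H)^{\otimes K}$. They also share masks $Z_1,\ldots,Z_K\in G^L$, drawn uniformly subject to $\sum_k Z_k=0$. User $k$ writes $w_k+Z_k=(a_k,\chi_k)$ and applies
\begin{align}
U_k\ket{x}=\chi_k(x)\ket{\sigma^kx+a_k}.\label{eq:enc}
\end{align}
This map is unitary because it permutes the basis up to phases. Put $a=\sum_k a_k$ and $\chi=\prod_k\chi_k$. The masks cancel, so $(a,\chi)=F^{(L)}$. The server receives
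\begin{align}
\ket{\psi}=|H|^{-1/2}\sum_{x\in H}\chi(x)\ket{\sigma x+a_1,\ldots,\sigma^Kx+a_K}.\label{eq:state}
\end{align}

\noindent{\bf Correctness:} By \eqref{eq:key}, the $K$ labels in every term of \eqref{eq:state} add up to $a$. Received states with different $a$ therefore have disjoint supports in the standard basis. Next, for $t\in H$ define the unitary
\begin{align*}
T_t\ket{y_1,\ldots,y_K}=\ket{y_1-\sigma t,\ldots,y_K-\sigma^Kt}.
\end{align*}
Substituting $x+t$ for $x$ gives $T_t\ket{\psi}=\chi(t)\ket{\psi}$. Received states with different $\chi$ are therefore eigenvectors of some $T_t$ with different eigenvalues. In either case the states are orthogonal, whatever the masks. Thus the subspaces spanned by the received states for the different values of $F^{(L)}$ are mutually orthogonal, and a projective measurement recovers $F^{(L)}$.

\noindent{\bf Security:} The state \eqref{eq:state} is a function of $(w_1+Z_1,\ldots,w_K+Z_K)$, which is uniform on the tuples with sum $F^{(L)}$. Its distribution thus depends only on $F^{(L)}$.

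\noindent{\bf Rate:} Each $\delta_k$ equals $|H|=d^{L/2}$, so the rate is $2/K$.

\subsubsection{Converse}\label{sec:converse}
Take any correct scheme. There are finitely many data realizations, so we can fix a value of $Z$ at which all of them are decoded without error. Fix also a unit eigenvector $\ket{\varphi}$ of $\rho_\init$ with positive eigenvalue. The error probability is nonnegative and linear in the initial state, so it is still zero when the initial state is $\ket{\varphi}$. Received vectors $v,v'$ with different values of $F^{(L)}$ are then orthogonal. Indeed, the POVM element $M$ for the first value satisfies $0\preceq M\preceq I$, $v^\dagger Mv=1$ and $v'^\dagger Mv'=0$, whence $Mv=v$ and $Mv'=0$.

Now fix $k\in[K]$ and give every other user the all-zero input, so that $F^{(L)}=w_k$. As $w_k$ varies we obtain $d^L$ orthonormal vectors. All of them lie in the image of the linear map
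\begin{align*}
\mathbb{C}^{\delta_k\times\delta_k}\ni A\ \longmapsto\ (U_1\otimes\cdots\otimes U_{k-1}\otimes A\otimes U_{k+1}\otimes\cdots\otimes U_K)\ket{\varphi}.
\end{align*}
Hence $d^L\leq\delta_k^2$. Multiplying over $k$ gives $L/\log_d(\delta_1\cdots\delta_K)\leq 2/K$. $\hfill\blacksquare$

\begin{remark}
For an example, take $K=3$ and $G=\mathbb{Z}_2$. Then $H=\{000,011,101,110\}$, so each user holds two qubits. After the rotations the GHZ state is
\begin{align*}
\tfrac12\big(\ket{000,000,000}+\ket{011,101,110}+\ket{101,110,011}+\ket{110,011,101}\big).
\end{align*}
The labels in each term add up to zero. The translations carry two binary sums and the phases carry two more, so six qubits deliver four sums.
\end{remark}

\subsection{QSK-Prod}

\begin{theorem}[Lu, Yao and Jafar \cite{LYJ}]\label{thm:prod}
For every $K\geq 2$ and every prime power $d$,
\begin{align*}
\frac{2/K}{\log_d(2K-1)+\log_d(d-1)}\leq C_p\leq 2/K.
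\end{align*}
Consequently, for fixed $K$, $C_p\to 2/K$ as $d\to\infty$.
\end{theorem}
{\it Proof:} We encode the product as a single sum.

\subsubsection{Achievability}
Choose a prime $p$ with $K<p\leq 2K-1$, and let $G=\mathbb{F}_d^\times\times\mathbb{Z}_p$. A sum in $G$ multiplies the first coordinates and adds the second ones. For each of the $L=2(K-1)$ instances, include in the common randomness fresh independent uniform variables $V_1,\ldots,V_K\in\mathbb{F}_d^\times$ and $S\in\mathbb{Z}_p\setminus\{0\}$. User $k$ replaces its symbol $W_k$ by
\begin{align*}
E_k=\begin{cases}(W_k,0), & W_k\neq 0,\\ (V_k,S), & W_k=0.\end{cases}
\end{align*}
The users then run the scheme of Theorem \ref{thm:sum} over $G$, with independent masks. In each instance the server obtains the sum $Y$ of $E_1,\ldots,E_K$.

\noindent{\bf Correctness:} If $F\neq 0$, then $Y=(F,0)$. If $F=0$, let $j$ be the number of zero symbols, so that $1\leq j\leq K<p$. The first coordinate of $Y$ contains at least one uniform factor $V_k$, and the second is $jS$. Hence $Y$ is uniform on $\mathbb{F}_d^\times\times(\mathbb{Z}_p\setminus\{0\})$. The server outputs the first coordinate of $Y$ if the second is zero, and outputs $0$ otherwise.

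\noindent{\bf Security:} We have just seen that $F$ determines the distribution of $Y$. The instances are randomized independently, so $F^{(L)}$ determines the distribution of the batch of sums $Y^{(L)}$. By Theorem \ref{thm:sum}, the conditional distribution of $\rho$ given the encoded inputs depends only on $Y^{(L)}$. Averaging shows that the distribution of $\rho$ depends only on $F^{(L)}$.

\noindent{\bf Rate:} Each $\delta_k$ equals $(p(d-1))^{L/2}$. The rate is therefore $(2/K)/(\log_d p+\log_d(d-1))$, and $p\leq 2K-1$ gives the lower bound.

\subsubsection{Converse}
In Section \ref{sec:converse}, give the other users all-one inputs in place of all-zero inputs. Again $F^{(L)}=w_k$, so $d^L\leq\delta_k^2$ for every $k$, and $C_p\leq 2/K$. Finally, the denominator of the lower bound tends to $1$ when $K$ is fixed and $d\to\infty$. $\hfill\blacksquare$

\begin{remark}
Counting orthogonal vectors also shows that the lower bound is exact for $K=d=2$, i.e., that two-user AND has capacity $1/\log_2 3$ in this model. (See \cite{AC} for the classical $\log_2 3$ bound for batched AND.) Fix $Z$ and $\ket{\varphi}$ as in Section \ref{sec:converse}, and let $v(u,w)$ be the received vector for inputs $u,w\in\{0,1\}^L$. Consider the $3^L$ pairs with $u\leq w$ entrywise, for which $F^{(L)}=u$. Pairs with different $u$ give orthogonal vectors. For equal $u$ and $w\neq w'$, the unitary of User $1$ cancels from the inner product, so
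\begin{align*}
v(u,w)^\dagger v(u,w')=v(\mathbf{1},w)^\dagger v(\mathbf{1},w')=0,
\end{align*}
where $\mathbf{1}$ is the all-one input. Thus $\delta_1\delta_2\geq 3^L$.
\end{remark}

\section{Conclusion}
Both capacity theorems of \cite{LYJ} follow from (i) the cyclic identity \eqref{eq:key}, (ii) the encoding of a product as one masked sum, and (iii) the dimension of a space of matrices. The uniform construction uses $K$-party entanglement and batches of size $2(K-1)$, whereas Bell pairs and batches of bounded size suffice in \cite{LYJ}. The definition of capacity restricts neither resource. The converse given here uses the model's assumptions of zero error and unitary encoding. It does not determine $C_p$ at finite $d$ beyond the case $K=d=2$, and larger families of orthogonal received states are a natural route to sharper bounds.

\end{document}
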